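# On the Equilibrium Self-Assembly of Exponentially Large Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium of a reversible tile system is the positive solution of a posynomial system with one term for each assembly, and there are usually infinitely many assemblies. We show that this solution can be programmed. Every connected shape in $\mathbb{Z}^3$ with a membership circuit of size $s$ is assembled at equilibrium, up to a scale factor and small defects, by $\mathrm{poly}(s)$ types of non-rotating cubic tiles. The bond energy is $O(\log s)$, the concentrations need $O(\log s)$ bits of precision, and the yield is any fixed number below one. In particular, approximate cubes of side at least $M$ need $\mathrm{polylog}(M)$ tile types and bond energy $O(\log\log M)$. No seed and no kinetic control are used. The time needed to reach equilibrium is not estimated.

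## 1. Introduction

A *tile type* is a unit cube with a *glue*, possibly null, on each face. Tiles occupy sites of $\mathbb{Z}^3$ and do not rotate. Two adjacent tiles are *bonded* if their common face carries the same non-null glue on both sides. An *assembly* is a finite nonempty placement of tiles that is connected by bonds, taken up to translation.

Let $a_{\sigma\alpha}$ be the number of tiles of type $\sigma$ in an assembly $\alpha$, and let $b_\alpha$ be the number of its bonds. Suppose that $n$ tile types are mixed in an ideal solution with total concentrations $c_\sigma$, and that every bond has energy $g$ in thermal units. The equilibrium concentrations $p_\alpha$ satisfy

$$\sum_\alpha a_{\sigma\alpha}p_\alpha=c_\sigma,\ \ \sigma=1,\dots,n,\qquad\text{where } p_\alpha=e^{gb_\alpha}\prod_{\sigma=1}^n x_\sigma^{a_{\sigma\alpha}}. \tag{1.1}$$

The sum runs over all assemblies, including those with mismatches and holes. The *mass* of a family of assemblies is the sum of $|\alpha|p_\alpha$ over the family, where $|\alpha|$ is the number of tiles.

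Motivated by algorithmic self-assembly, Huang and Luo [1] extended iterative proportional scaling [2] to systems of this form with finitely many terms. We study the design question behind their work. Can the solution of (1.1) itself be algorithmic, so that a few tile types with weak bonds put their mass into a very large prescribed shape?

A *shape of complexity at most $s$* is a nonempty connected set $S\subseteq\{0,\dots,2^h-1\}^3$, with $h\le s$, whose membership function has a circuit of at most $s$ NAND gates. Divide $\mathbb{Z}^3$ into boxes $\lambda v+[0,\lambda)^3$. An assembly is an *$\epsilon$-copy of $S$ at scale $\lambda$* if some translate of it

- fills at least a fraction $1-\epsilon$ of each box with $v\in S$,
- fills at most a fraction $\epsilon$ of each other box adjacent to these, and
- meets no further box.

We write $\deg\sigma$ for the number of non-null faces of $\sigma$.

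**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $s\ge2$ and $0<\epsilon\le1/2$, and let $S$ be a shape of complexity at most $s$. From its circuit one can compute, in time polynomial in $s/\epsilon$, a set of $n\le(s/\epsilon)^C$ tile types, a scale $\lambda\le n$ and numbers $m_\sigma\in\{1,3\}$ such that the following holds. Suppose that $g\ge24\log n$ and*

$$c_\sigma=n^{-10}m_\sigma+(1+\delta_\sigma)\,e^{-g\deg\sigma/2},\qquad|\delta_\sigma|\le1/n. \tag{1.2}$$

*Then (1.1) has a unique positive solution, and the $\epsilon$-copies of $S$ at scale $\lambda$ carry at least a fraction $1-\epsilon$ of the mass.*

At $g=24\log n$, condition (1.2) allows an absolute error of $n^{-73}$ in every concentration. The shape may have $8^s$ points, and no resource in the theorem grows polynomially with that number.

The main difficulty is that an error in the free energy per tile gets multiplied by an exponentially large volume. Imprecise concentrations cause such errors, and so does the entropy of vacancies. They could make a wrong computation more stable than the right one. Our approach is to store information only in the *arrangement* of a fixed collection of pieces. Every logical state then contains the same local bonding patterns, and its free energy is independent of the state up to an exponentially small term. One free energy parameter remains, and conservation of mass tunes it.

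Sect. 2 compares the theorem with earlier work. Sect. 3 builds a coarse system with the balance property just described, and Sect. 4 refines it into the tile set. Sect. 5 proves Theorem 1.1 by convex optimization, and Sect. 6 gives consequences. The estimates of partition functions are proved in Appendix A.

## 2. Motivation from Self-Assembly

A positive solution of (1.1) is always unique. If $p$ and $p'$ come from two solutions $x$ and $x'$, then

$$\sum_\alpha(p_\alpha-p'_\alpha)\log\frac{p_\alpha}{p'_\alpha}=\sum_\sigma(c_\sigma-c_\sigma)\log\frac{x_\sigma}{x'_\sigma}=0.$$

Hence $p=p'$, and the single tiles give $x=x'$. Existence is not automatic, since the series may diverge before it accounts for all of $c$.

*Example 1.* A cube of side $M$ has complexity $O(\log M)$. For fixed $\epsilon$, Theorem 1.1 assembles $\epsilon$-copies of it from $(\log M)^{O(1)}$ tile types with $g=O(\log\log M)$.

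Small tile sets for large shapes are well known in Winfree's model of irreversible growth from a seed [3]. Squares are treated in [4, 5] and general shapes in [6]. Proofreading schemes [7, 8] make such growth reliable when attachments can be reversed. These results concern a growth process and do not determine the equilibrium.

At equilibrium, the standard way to make an arbitrary shape is to give every site its own tile type (see [9]). Hübl et al. [10] characterize the structures that can dominate a finite list of competitors as the energies tend to infinity. Thermodynamic binding networks [11] admit exponentially large stable polymers, and a geometric version of them simulates Turing machines [12]. In those results a bond outweighs any amount of entropy. To our knowledge, no earlier result gives high equilibrium yield for general shapes of size exponential in the number of tile types, with logarithmic bond energy and with all competing assemblies counted.

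Several of our ingredients have precedents. Replacing a tile by a large block of tiles comes from proofreading [7, 8]. Passing information by geometric obstruction is used in [13]. Correcting stoichiometric concentrations for the tiles consumed by unwanted species is proposed in [14]. We also use the cluster expansion of Kotecký and Preiss [15].

The following proposition explains why the theorem must allow defects.

**Proposition 2.1.** *Consider a solution of (1.1) for any tile set, with $g\ge0$ and $\sum c_\sigma\le1$. If one assembly $\alpha$ carries at least half of the mass, then $e^{6g}\ge(|\alpha|-1)/2$.*

*Proof.* List the tiles $z_1,z_2,\dots$ of $\alpha$ in breadth-first order along bonds, starting at the lexicographically first site. For $i\ge2$, breaking the bonds of $z_i$ splits $\alpha$ into assemblies whose concentrations have product at least $e^{-6g}p_\alpha$. All concentrations are at most 1, so the component $\alpha_i$ of $z_1$ has concentration at least $e^{-6g}p_\alpha$.

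This component contains $z_1,\dots,z_{i-1}$ but not $z_i$. The $\alpha_i$ all have the same first site, so they are distinct up to translation. Their mass is at least $e^{-6g}p_\alpha|\alpha|(|\alpha|-1)/2$, and by assumption it is at most $|\alpha|p_\alpha$. □

## 3. A Balanced Set of Blocks

We first design a coarse tile set, whose tiles we call *blocks*. Put $N=|S|\le8^s$, $q=\lceil1/\epsilon\rceil$ and $\ell=s^{C_0}$, where $C_0$ is a sufficiently large absolute integer. The letter $J$ denotes a quantity bounded by $s^{O(1)}$, with an exponent that does not depend on $C_0$. Its value may grow from line to line.

### 3.1. Constraints

Our variables take values in $\mathbb{Z}_3$. A constraint is a *forbidden pair* of values of two variables. For each $e\in\{e_1,e_2,e_3\}$ and each of the $3h$ bit positions there is an *output* variable $X$ and a corresponding *input* variable $X'$. All other variables are *ordinary*.

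There is a system of $O(s)$ variables and forbidden pairs, each pair involving an ordinary variable, whose solutions correspond bijectively to the points $v\in S$ and satisfy:

- the outputs in direction $e$ spell $v+e$ if $v+e\in S$, and all equal 2 otherwise;
- the inputs in direction $e$ spell $v$ if $v-e\in S$, and all equal 2 otherwise.

To obtain it, take a circuit of size $O(s)$ that computes from $v$ the points $v\pm e$ and the membership of these points and of $v$. Make each wire an ordinary variable restricted to $\{0,1\}$, and require $v\in S$. A single value is forbidden by pairing it with all values of another variable.

For a gate $z=\mathrm{NAND}(a,b)$, add an ordinary variable $t$ with

$$t=0\Leftrightarrow a=0,\quad t=1\Rightarrow b=0,\quad t=2\Rightarrow b=1,\quad t=2\Leftrightarrow z=0.$$

These conditions determine $t$ and $z$. An input or output $X$ is tied to its membership wire $a$ and its bit wire $b$ by the conditions $X=2\Leftrightarrow a=0$ and $X=i\Rightarrow b=i$ for $i=0,1$.

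Now give each variable $X$ three *sockets* $X_0,X_1,X_2$, each of which holds a value. Apply the forbidden pairs to the sockets with index 0. If $X$ is not an input, add forbidden pairs forcing $X_j$ to hold the value of $X_0$ plus $j$. The three sockets of $X$ then hold each value exactly once.

Number the non-input sockets $1,\dots,I$, and put $u_i=Ii^2+i$ and $\Delta=u_I+1$. The nonzero differences $u_i-u_j=(i-j)(I(i+j)+1)$ are all distinct. Give socket $i$ the *position* $3\Delta+u_i$, and give $X'_j$ the position of $X_j$ minus $\Delta$. This ensures:

**(D)** If a forbidden pair concerns sockets $X_i$ and $Y_j$, then no other pair $(X_{i'},Y_{j'})$ has the same difference of positions.

### 3.2. Pieces

Put $K=6\ell$, $Q=6\Delta$ and $R=10qQ$. Divide $\mathbb{Z}^3$ into *boxes* of side $KR$, and each box into *rooms* of side $K$, indexed by $[0,R)^3$. The *color* of a site is the residue modulo $K$ shared by at least two of its coordinates, if there is one.

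A socket at position $u$ occupies the room $(u,u,u)$ of a box. In this room take the staircase

$$(0,0,0),(1,0,0),(1,1,0),(1,1,1),(2,1,1),\dots,(K-1,K-1,K-1).$$

Its sites with colors in $[0,2\ell)$, $[2\ell,4\ell)$ and $[4\ell,6\ell)$ form three consecutive paths, called the *foot*, the *stem* and the *anchor*. The stem has $6\ell$ sites.

The *route* of color $r$ from position $u$ to position $u'\ne u$ consists of the three straight runs

$$(a,a,a)\to(a',a,a)\to(a',a',a)\to(a',a',a'),\qquad a=Ku+r,\quad a'=Ku'+r.$$

An *$e$-route* has $u'=u-\Delta$, with $a'$ replaced by $a'+KR$ in the coordinate $e$. It ends in the next box in direction $e$. All sites of a route have color $r$, and they are distinct modulo $KR$.

A *piece* is a connected set of sites, each with its own block type. Adjacent blocks of a piece are bonded by a *private* glue, used nowhere else. The pieces are as follows.

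1. The *frame* contains the solid cube of rooms $[Q,R)^3$ of its box. It contains the anchors of all sockets of that box except the input sockets $X'_1,X'_2$, and each of these anchors is joined to the cube by a route to position $Q$. For each output $X$ with direction $e$ and for $j=1,2$, it also contains the anchor of $X'_j$ in the next box, joined to the anchor of $X_j$ by an $e$-route.
2. Each variable has one type of *stem*, which serves all three of its sockets.
3. Each variable has three types of *plug*, one for each value, and each consists of a foot. There is one exception. For the values 0 and 1, the plugs of an output $X$ and its input $X'$ form a single piece, a *bridge*, with two feet joined by an $e$-route. A bridge seated in $X_j$ therefore has its other foot in $X'_j$ of the next box. The input plug of value 2 is called a *cap*.
4. For each forbidden pair, take a route from its first socket to its second. Add the first two runs to the plug of the first value, as seated in the first socket. Add the last run to the plug of the second value, as seated in the second socket. These two *arms* share a site, so the two plugs cannot both be seated there.

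The $O(s)$ routes get distinct colors, from $[4\ell,6\ell)$ for the frame and from $[0,2\ell)$ for the plugs. Each variable has two further glues. One joins its stem to any of its anchors, and the other joins its stem to any of its feet. All remaining faces are null. Let $k$ be the number of block types. A non-null face that is not bonded is *loose*.

Define $\beta^*$ as follows. For each $v\in S$, place a frame in box $v$, with a stem on every anchor. Seat plugs in its non-input sockets according to the solution $v$. Finally, cap every input stem that no bridge has reached. Then every bridge ends on a stem, and every socket $X'_0$ holds the value prescribed by the solution of its frame.

**Proposition 3.1.** *The pieces of $\beta^*$ do not overlap. Hence $\beta^*$ is an assembly without loose faces.*

*Proof.* Different pieces use disjoint portions of the staircases. A route or arm meets the diagonal rooms of the boxes only at the feet, anchors or cube to which it is attached, and it meets no other cube. By the choice of colors, an overlap could only occur between two copies of the same route.

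Two such copies differ by $K(t,t,t)+KRv$ with $|t|<2\Delta$. For frames $t=0$, and for bridges $|t|<\Delta$. Any two of the runs $(\cdot,a,a)$, $(a',\cdot,a)$ and $(a',a',\cdot)$ fix a common coordinate. So if $t\ne0$, the copies can meet only in the first run of one and the last run of the other, and then $t=\pm(u'-u)$. This is impossible for bridges. For arms, which stay inside their box, it means that both are attached at the same socket, and so to the same plug.

If $t=0$, the copies meet only when $v=0$. Then either the pieces coincide, or they carry the two arms of a forbidden pair. In the latter case (D) shows that they sit in the forbidden sockets, which the solution excludes.

All glues are matched by construction, and $\beta^*$ is connected because $S$ is. □

### 3.3. Balance

Let $\beta$ be a finite placement of blocks in which $d$ blocks are *marked*, including all those with a loose face. The components of $\beta$ under private bonds are its *parts*. A part is a whole piece if it has no loose face, and otherwise it is determined by its loose faces.

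A part is *intact* if it has no marked block. Two parts are adjacent if they are bonded. A block is *regular* if all parts within distance 2 of its part are intact.

The *role* of a regular block in a frame or a plug is its type. In the half of a stem next to the anchor, the role is the type together with the socket. In the other half, it is the type together with the plug type. A block type $t$ thus has $m_t$ roles, where $m_t=3$ for stems and $m_t=1$ otherwise. Half a stem is longer than $\ell$, so:

**(B)** The ball of radius $\ell$ about a regular block in the bond graph, with its block types, depends only on the role of the block.

**Proposition 3.2.** *The only assembly of blocks without loose faces is $\beta^*$, and every role occurs in it exactly $N$ times. If every component of $\beta$ has a marked block, then:*

1. *There is a number $G\le JdN$ such that every role is held by between $G-Jd$ and $G+Jd$ regular blocks. At most $Jdk$ blocks are not regular.*
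2. *$\beta$ is a union of at most $Jd$ connected chunks of at most $3kN$ blocks each. The list of chunks, each up to translation, can be encoded in $Jd\log k$ bits.*

*Proof.* The graph of parts has degree $O(s)$. So all but $Jd$ parts have only intact parts within distance 6. Call a frame *good* if all parts within distance 4 of it are intact, and let $G$ be the number of good frames.

The plugs of a good frame do not overlap. They therefore give a solution $v\in S$, the *address* of the frame. The address also determines the plugs in $X'_1$ and $X'_2$, because for $j=1,2$ the socket $X'_j$ holds a bridge exactly when $X_j$ holds the same bridge.

A bridge in one of these sockets returns to its own frame. So a bridge between two different good frames goes from $X_0$ to $X'_0$, and the frames differ by $KRe$. All outputs of the first frame in direction $e$ are then bridges into the second, so the addresses differ by $e$.

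A *patch* is a maximal set of good frames connected by bridges, together with their stems and plugs. By the preceding paragraph it is a translate of the portion of $\beta^*$ over a connected set $V\subseteq S$. Each edge of $S$ leaving $V$ gives a bridge to a frame that is not good. If $\beta$ is connected and $d=0$, then $\beta$ contains a frame and all frames are good. Hence $V=S$ and $\beta=\beta^*$.

Suppose that every component is marked. Then $V\ne S$ for every patch, and the patches have at most $Jd$ leaving edges in total. So there are at most $Jd$ patches, and $G\le JdN$. Each patch is determined by its leaving edges, and each edge has at most $6N$ possibilities. At most $Jd$ parts lie outside the patches, and they have at most $6d$ loose faces. Taking the patches and these parts as chunks proves the second assertion.

It remains to count roles. The count also applies to $\beta^*$, with $d=0$ and $G=N$. Each good frame carries, in the sockets of a non-input variable, exactly one plug of each value. So each such plug type occurs $G\pm Jd$ times. An input variable has $3G\pm Jd$ stems, of which the two bridge types occupy $2G\pm Jd$. Its cap therefore occurs $G\pm Jd$ times as well. Every role belongs to the frame or to one plug type, and all but $Jd$ parts consist of regular blocks. This gives the stated counts. □

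## 4. The Tile Set

Put $L=4\ell q$. Replace each block type $t$ by the $L^3$ tile types $(t,\xi)$, $\xi\in[0,L)^3$, and give each adjacent pair of them a private glue. The *port* of a face of this cube is the set of its sites whose two coordinates along the face lie in $[\ell,L-\ell)$. If $t$ has a non-null glue $\gamma$ on a face, each site of the port gets the glue formed by $\gamma$ and these two coordinates. All other outer faces are null.

Thus $n=kL^3\le(s/\epsilon)^C$ and $3\le\deg\sigma\le6$, and the construction takes polynomial time. Put $m_{(t,\xi)}=m_t$ and $\lambda=KRL\le n$. We have $k\ge L^3$, and by the choice of $C_0$ we may assume that $n$ exceeds any absolute constant.

Every assembly can be translated so that each tile $(t,\xi)$ lies at a site congruent to $\xi$ modulo $L$. We do this, and divide space into *cells* of side $L$. A *crack* is an unbonded private face of a tile. A *fragment* is a component under the private bonds of tiles.

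The content of a cell without cracks is either empty or *perfect*, that is, a complete block. Any other content is determined by its cracks, each recorded as a tile type and a direction. Hence at most $(6n)^j$ contents have $j\ge1$ cracks.

A cell is *heavy* if it has at least $\ell$ cracks, and *light* otherwise. An $L\times L$ slice of a cell is *clean* if it contains no cracked tile. A clean slice is either empty or filled by tiles of one block type.

In a light cell there are clean slices in all three directions, and nonparallel slices meet. So the clean slices all agree, and they define a *label*, which is a block type or $\emptyset$. Their union is the *core*, which meets every axis-parallel line of the cell. If the label is a block type, the fragment containing the core is *major*. All other fragments of light cells are *minor*. We need two facts.

**(F1)** A minor fragment touches at most one port. Indeed it avoids the core, so each of its coordinates takes fewer than $\ell$ consecutive values.

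**(F2)** Two adjacent light cells have aligned clean slices that cross their common port in at least $\ell$ sites, since $L-2\ell\ge2\ell$. If their labels are bonded, so are their major fragments. If a label has a loose face there, at least $\ell$ non-null tile faces are unbonded.

The *outline* of an assembly is the pair $(\beta,H)$, where $\beta$ is the placement of blocks given by the labels and $H$ is the set of heavy cells. Its *faults* are the heavy cells and those loose faces of $\beta$ that do not face $H$. Let $D$ be the number of faults.

By (F1), a path of bonds that enters a cell labeled $\emptyset$ must leave through the same face. So $\beta\cup H$ is a connected set of cells. If a component of $\beta$ has no loose face, then its major fragments and the minor fragments at its bonded ports are closed under bonds, and so form the whole assembly. By Proposition 3.2, every assembly is therefore of one of three kinds:

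- *small*, with empty outline;
- *target*, with outline $(\beta^*,\emptyset)$;
- *faulty*, with $D\ge1$ and a loose face in every component of $\beta$.

Every target assembly is an $\epsilon$-copy of $S$ at scale $\lambda$. The solid cube fills at least a fraction $1-3Q/R$ of a box, and a core fills at least a fraction $1-(\ell/L)^3$ of a cell. Outside $S$, only the boxes $v+e$ with $v\in S$ are met, and only outside the region of their cubes.

Now put $w=e^{-g/2}$ and $x_\sigma=w^{\deg\sigma}e^{\theta_\sigma}$. If $\alpha$ has $j$ unbonded non-null faces, then

$$p_\alpha=w^{j}\exp\Big(\sum_\sigma a_{\sigma\alpha}\theta_\sigma\Big). \tag{4.1}$$

Let $P=P(\theta)$ be the total concentration of the target assemblies, and put $\eta=500(\log n)/n$.

**Proposition 4.1.** *Let $w\le n^{-12}$ and $\theta\in[-\eta,\eta]^n$. Then:*

*(a) $\big|\log P-N\sum_\sigma m_\sigma\theta_\sigma\big|\le2N$.*

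*(b) The tiles of type $\sigma$ in target assemblies have total concentration $NP\kappa_\sigma$, where $|\kappa_\sigma-m_\sigma|\le n^8w^{\deg\sigma}$.*

*(c) The tiles of type $\sigma$ in small assemblies of two or more tiles have total concentration at most $n^9w^{\deg\sigma+1}$.*

*(d) There are finitely many assemblies with $D\ge1$ faults. If $P\le1$, their mass is at most $w^{8D}$.*

Appendix A contains the proof.

## 5. Reduction to Convex Optimization

We now prove Theorem 1.1. Put $\mu=n^{-10}$ and $Z(\theta)=\sum_\alpha p_\alpha$. The function

$$F(\theta)=Z(\theta)-\sum_\sigma c_\sigma\theta_\sigma$$

is convex and lower semicontinuous, and it may take the value $+\infty$. Let $\theta$ minimize it on $[-\eta,\eta]^n$.

At $(-\eta,\dots,-\eta)$, Proposition 4.1 gives $Z\le1/4$. Hence $Z(\theta)\le1/4+2\eta\sum c_\sigma\le1/2$, and so $P\le1$ near $\theta$. By part (d), the series for $Z$ and its partial derivatives converge uniformly on a neighborhood of $\theta$ in $[-\eta,\eta]^n$.

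Put $\Gamma=NP-\mu$. The single tile $\sigma$ has concentration $w^{\deg\sigma}e^{\theta_\sigma}$. So (1.2) and parts (b)–(d) give

$$\frac{\partial F}{\partial\theta_\sigma}=\kappa_\sigma\Gamma+w^{\deg\sigma}(\theta_\sigma+r_\sigma),\qquad\tfrac12\le\kappa_\sigma\le4, \tag{5.1}$$

where $|r_\sigma|\le\eta^2+n^{-1}+n^{-2}+2n^{-3}\le2/n$. By minimality, this derivative is at most 0 if $\theta_\sigma>-\eta$, and at least 0 if $\theta_\sigma<\eta$.

Suppose that $\theta_\sigma=\eta$ for some $\sigma$. Then (5.1) gives $\Gamma\le-w^6\eta/8$. Applying (5.1) to the other coordinates, we get $\theta_\tau\ge-2/n$ for all $\tau$, and $\theta_\tau\ge\eta/16-2/n$ whenever $\deg\tau=6$. At least half of the tile types have degree 6, so

$$\sum_\tau m_\tau\theta_\tau\ge n\eta/32-6\ge15\log n-6.$$

By part (a) this forces $P>1$, a contradiction.

Suppose that $\theta_\sigma=-\eta$ for some $\sigma$. The same argument gives $\Gamma>0$ and $\sum m_\tau\theta_\tau\le-15\log n+6$. By part (a), $NP\le Nn^{-12N}<\mu$, which contradicts $\Gamma>0$.

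Thus $\theta$ is an interior point and $\nabla F(\theta)=0$. This is the system (1.1), and uniqueness was shown in Sect. 2. The small and faulty assemblies have mass at most $2nw^3$, while the total mass is at least $n\mu$. The target assemblies therefore carry all but a fraction $2n^{-26}\le\epsilon$ of the mass. □

## 6. Consequences

### 6.1. The Number of Tile Types

Polynomial dependence on $s$ is necessary for any scheme that specifies $g$, $\lambda$ and each $c_\sigma$ with $O(\log n)$ bits. Let $\epsilon<1/16$. Any two grids of scale $\lambda$ can be matched so that corresponding boxes share at least $1/8$ of their volume. So an assembly is an $\epsilon$-copy at scale $\lambda$ of at most one shape, up to translation.

A design in such a scheme has a description of $O(n\log n)$ bits, and there are $2^{\Omega(s)}$ straight segments of different lengths and complexity at most $s$. Some of them therefore require $n\log n=\Omega(s)$.

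### 6.2. Computation

For finitely many species, the equilibrium can be computed numerically [1]. For tile systems, even a rough description of it is hard to find.

**Corollary 6.1.** *It is NP-hard to approximate, within any constant factor, the mass-weighted median size of an assembly at the solution of (1.1). This holds for instances in which the solution exists and $e^g$ and all $1/c_\sigma$ are polynomially bounded in $n$.*

*Proof.* Take a Boolean formula in $r$ variables, and identify its assignments with the integers $0\le i<2^r$. Let $S$ consist of all points $(i,0,0)$, together with the points $(i,j,0)$, $0\le j<2^{2r}$, for which $i$ is satisfying. Then $N=2^r$ if the formula is unsatisfiable, and $N\ge2^{2r}$ otherwise. Apply Theorem 1.1 with $\epsilon=1/4$, $g=24\log n$ and $\delta_\sigma=0$. The median size lies between $\frac34\lambda^3N$ and $7\lambda^3N$. □

### 6.3. Limitations

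The exponents in the construction are far too large for laboratory use. The arms need three dimensions to cross, and we do not know whether the theorem holds in the plane. We also leave open how fast the equilibrium is reached, and whether circuit size can be replaced by Kolmogorov complexity when the scale is unrestricted.

## Appendix A.

**Theorem A.1 ([15]).** *Consider a finite set of polymers $Y$ with weights $\zeta(Y)$ and a reflexive, symmetric incompatibility relation $\nsim$. Let $\Xi$ be the sum of $\prod\zeta(Y)$ over all pairwise compatible sets of polymers. Suppose that nonnegative functions $u,v$ satisfy*

$$\sum_{Y'\nsim Y}|\zeta(Y')|e^{u(Y')+v(Y')}\le u(Y)\quad\text{for all }Y.$$

*Then $\log\Xi=\sum_{\mathcal C}\Phi(\mathcal C)$, where the sum is over clusters, that is, sets of polymers connected under $\nsim$. The term $\Phi(\mathcal C)$ depends only on the weights and the relation within $\mathcal C$. For every $Y$, the clusters with a member incompatible with $Y$ satisfy*

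$$\sum_{\mathcal C\nsim Y}|\Phi(\mathcal C)|\exp\Big(\sum_{Y'\in\mathcal C}v(Y')\Big)\le u(Y).$$

We keep the assumptions of Proposition 4.1. For a cell content $\omega$ with $j$ cracks, put $A(\omega)=w^j\exp(\sum_{\sigma\in\omega}\theta_\sigma)$. Since $\eta L^3=500(\log n)/k\le1$, the second factor lies in $[1/e,e]$.

Let $U$ be a finite placement of blocks. A *state* of a block of type $t$ is a light content with label $t$ in which every minor fragment touches a port where $t$ has a non-null glue.

For the states $\omega,\omega'$ of two bonded blocks, suppose that every minor fragment at their common port is joined to a major fragment by bonds across that port, possibly through other minor fragments. We then put $B(\omega,\omega')=w^j$, where $j$ counts the unbonded non-null tile faces on the port. Otherwise we put $B(\omega,\omega')=0$. Thus $B\le1$, with equality for two perfect states. Define

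$$W(U)=\sum_{\text{states}}\ \prod_{z\in U}A(\omega_z)\prod_{zz'\text{ bonded}}B(\omega_z,\omega_{z'}).$$

**Proposition A.2.** *There are numbers $\varphi(z)$, $z\in U$, depending only on $w$, $\theta$ and the ball of radius $\ell$ about $z$ in the bond graph of $U$, such that*

$$\Big|\log W(U)-\sum_z\varphi(z)\Big|\le w^{\ell/2}|U|,\qquad\Big|\varphi(z)-\sum_\xi\theta_{(t,\xi)}\Big|\le w^{1/2},$$

*where $t$ is the type of $z$.*

*Proof.* A polymer is a nonempty set of blocks connected by bonds. Two polymers are incompatible if their union is connected. Divide each term of $W(U)$ by the term in which all states are perfect. The quotient is a product over the components $Y$ of the set of imperfect blocks, with factors

$$\zeta(Y,\omega)=\prod_{z\in Y}\frac{A(\omega_z)}{A(\text{perfect state of }z)}\prod_{zz'\text{ meeting }Y}B(\omega_z,\omega_{z'}).$$

Let $\zeta(Y)$ be the sum of these factors over the imperfect states on $Y$. Every imperfect state has a crack, so $0\le\zeta(Y)\le(50nw)^{|Y|}$.

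At most $(6e)^i$ polymers of size $i$ contain a given block. A polymer incompatible with $Y$ contains one of at most $7|Y|$ blocks. Since $nw^{1/2}\le n^{-5}$, Theorem A.1 applies with $u(Y)=|Y|$ and $e^{v(Y)}=w^{-|Y|/2}$.

It follows that the clusters covering a block $z$ have $\sum|\Phi|\le w^{1/2}$, and that those of total size at least $\ell$ have $\sum|\Phi|\le w^{\ell/2}$. Share each $\Phi(\mathcal C)$ equally among the blocks that $\mathcal C$ covers. Let $\varphi(z)$ be $\sum_\xi\theta_{(t,\xi)}$ plus the shares that $z$ receives from clusters of total size less than $\ell$. These clusters and their neighbors lie within distance $\ell$ of $z$. □

*Proof of Proposition 4.1.* Consider an assembly with a nonempty outline $(\beta,H)$. Call a light cell *exceptional* if it is adjacent to $H$ or lies on either side of a loose face of $\beta$. There are at most $6D$ exceptional cells.

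Take a minor fragment in any other light cell. By (F1) and connectivity, it is joined to a major fragment by bonds across a single port. This port is not on a loose face, so it lies between two bonded blocks of $\beta$. Hence the non-exceptional light cells labeled $\emptyset$ are empty. The other non-exceptional light cells hold states, with $B\ne0$ on the bonds between them.

**(a)** A target assembly has no exceptional cells. Conversely, by (F2), every choice of states on $\beta^*$ with nonzero weight is a target assembly. So (4.1) gives $P=W(\beta^*)$.

By (B), the value of $\varphi$ at a regular block depends only on its role. Let $f$ be the sum of these values over all roles, of which there are at most $3k$. Since $3kNw^{\ell/2}\le1/2$, Propositions 3.2 and A.2 give

$$|\log P-Nf|\le\tfrac12,\qquad\Big|f-\sum_\sigma m_\sigma\theta_\sigma\Big|\le3kw^{1/2}\le1. \tag{A.1}$$

This proves (a).

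**(b)** Draw a target assembly with probability $p_\alpha/P$. A given pair $(Y,\omega)$ occurs as a component of the imperfect blocks with probability at most $\zeta(Y,\omega)$. Suppose that it has $j$ unbonded non-null faces, counting its cracks and the faces on its ports. Then $|Y|\le j$, so $\zeta(Y,\omega)\le(e^2w)^j$.

At most $2(200n)^j$ pairs with at most $j$ cracks cover a given cell. So for $j_0\le6$, a given cell lies in a component with at least $j_0$ unbonded faces with probability at most $n^7w^{j_0}$.

Suppose that a site differs from the assembly in which all states are perfect, and that $\sigma$ is the intended or the actual tile at that site. We claim that its component has at least $\deg\sigma$ unbonded faces. We use the following observation: a fragment that meets an axis-parallel line of its cell, but does not contain it, has a crack along that line.

If some cell of the component holds a tile whose block type is not the label of the cell, then both its fragment and the major fragment have a crack on each of the three lines through that tile. This gives six cracks.

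Otherwise the site is vacant. Consider the set of vacancies connected to it along the intended bonds.

- One vacancy leaves $\deg\sigma$ unbonded faces.
- Two vacancies leave at least $\deg\sigma+1$.
- Three or more lie on at least seven axis-parallel lines, and each line carries a crack.

This proves the claim. Each of the at most $3kN$ cells has only one site that can hold $\sigma$. Hence $|\kappa_\sigma-m_\sigma|\le3kn^7w^{\deg\sigma}\le n^8w^{\deg\sigma}$.

**(c)** By (F1), a small assembly lies in one cell or in two adjacent cells. So at most $3j(6n)^j$ small assemblies have $j$ cracks. Each has at most $n$ tiles and concentration at most $e^2w^j$.

A small assembly with three or more tiles meets at least seven axis-parallel lines, and so has at least seven cracks. These assemblies have mass $O(n^8w^7)$. At most $6n$ assemblies of two tiles contain $\sigma$, and each has concentration at most $2w^{\deg\sigma+1}$. Adding the two contributions proves (c).

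**(d)** Fix an outline $(\beta,H)$ with $D\ge1$ faults. Mark the blocks in exceptional cells, and let $U$ consist of the unmarked blocks. Proposition 3.2 applies with $d\le6D$. We bound the total concentration of the assemblies with this outline by summing (4.1) over the cell contents.

- A heavy cell contributes at most $e\sum_{j\ge\ell}(6nw)^j\le w^{\ell/2}$.
- Every other fault contributes a factor at most $w^\ell$, by (F2).
- An exceptional cell, whose label is given, contributes at most $e+e\sum_{j\ge1}(6nw)^j\le4$.

All remaining factors that do not appear in $W(U)$ are at most 1. The total is therefore at most $w^{\ell D/2}4^{6D}W(U)$.

The ball of radius $\ell$ about a regular block of $\beta$ lies in $U$, so $\varphi$ takes there the value of its role. Every block has $|\varphi|\le501(\log n)/k$, and $|U|\le JDkN$. Propositions 3.2 and A.2 now give

$$\log W(U)\le Gf+JD\log n.$$

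If $P\le1$, then $Nf\le1/2$ by (A.1). Since $G\le JDN$, we obtain $W(U)\le n^{JD}$.

Next we count the outlines. The connected set $\beta\cup H$ is a union of at most $JD$ chunks and heavy cells, each of size at most $3kN$. It is determined by the list of chunks, a plane spanning tree of their adjacencies, and one pair of adjacent cells for each edge of the tree. A tree with $i$ vertices has at most $4^i$ forms, and each pair has at most $6(3kN)^2$ possibilities. Since $N\le8^s$, there are at most $n^{JD}$ outlines with $D$ faults.

An assembly with such an outline has at most $L^3(|\beta|+7D)\le n^{JD}$ tiles. So the assemblies with $D$ faults are finite in number, and their mass is at most

$$n^{JD}w^{\ell D/2}\le w^{(\ell/2-J)D}.$$

The exponent in the bound $J\le s^{O(1)}$ does not depend on $C_0$. We may therefore choose $C_0$ so that $\ell\ge2J+16$, which proves (d). □
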